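\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs,enumitem,cite}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\allowdisplaybreaks

\begin{document}

\title{Nonconvergence of conditional gradient iterates for scalar and multiobjective convex quadratic optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In this paper, we show that the iterates of conditional gradient methods may fail to converge when the objectives are convex quadratic functions and the feasible set is a polytope. We first construct a biobjective problem in $\R^5$ for which, from an open set of starting points and with a fixed rule for breaking ties, no choice of descent step sizes makes the iterates converge to a Pareto critical point. For the H\"older, parameter-free and Armijo step sizes, ties almost never occur and the iterates have a continuum of limit points. We then turn to a single objective and construct least squares problems on which the Frank--Wolfe iterates diverge under exact line search, under the adaptive step size, and under any prescribed sequence of vanishing nonsummable step sizes. The example for exact line search has ten explicit vertices in $\R^4$. Earlier counterexamples that do not exploit ties use objectives obtained by interpolating infinitely many level sets.
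\end{abstract}

\section{Introduction}

A multiobjective optimization problem asks for a decision that is good with respect to several criteria at once. Since the criteria compete, such a problem usually has many solutions. A descent method is run in order to select one of them, so a basic question is whether the method makes a selection at all, that is, whether its iterates converge.

We study this question for the composite problem
\begin{equation}\label{mop}
\min_{x\in\R^n}\ F(x)=G(x)+H(x),
\end{equation}
where the components $g_1,\dots,g_m$ of $G$ are proper, closed and convex, and the components $h_1,\dots,h_m$ of $H$ are continuously differentiable. Our results are negative, and we prove them under a very favorable assumption:
\begin{enumerate}[label=(A\arabic*),leftmargin=2.7em]
\item\label{A1} Every $g_i$ is the indicator function of the same polytope $\Omega$, and every $h_i$ is a convex quadratic function.
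\end{enumerate}
For $m=1$, this is the problem for which Frank and Wolfe \cite{FW} designed the conditional gradient method in 1956.

Assun\c{c}\~ao et al.\ \cite{AFP1,AFP2} extended the method to several objectives, with Armijo, adaptive and diminishing step sizes. Building on the scalar method of Ito et al.\ \cite{ILH}, Chen et al.\ \cite{CTY} treated H\"older continuous gradients and proposed a parameter-dependent and a parameter-free step size. Another adaptive step size appears in \cite{CZTY}. The analyses in these papers concern the gap function, the objective values and the criticality of limit points. More is known for other descent methods. For convex objectives and under mild assumptions, the whole sequence converges for the steepest descent method \cite{GS} and for the proximal gradient method \cite{BMPS}.

For $m=1$, Bolte et al.\ \cite{BCP} showed that the Frank--Wolfe iterates may diverge for convex objectives of any finite order of smoothness. They cover open-loop, closed-loop and line search step sizes, and their examples do not depend on how ties in the subproblem are broken. This is the work closest to ours. Their objectives come from the convex interpolation of infinitely many level sets \cite{BP}, so the oscillation of the iterates is written into the function. For many algorithms, such behavior disappears when the data are semialgebraic, by the Kurdyka--\L{}ojasiewicz theory \cite{ABS}. One could therefore still expect conditional gradient iterates to converge for semialgebraic convex problems, or at least under \ref{A1}.

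We show that this expectation is false. Our contribution consists of the following results.
\begin{itemize}
\item For two objectives, the failure cannot be repaired by the step size. We construct one problem satisfying \ref{A1} and an open set of starting points such that, with a fixed rule for ties, \emph{no} step sizes that keep the iterates in the initial level set give convergence to a Pareto critical point (Theorem \ref{thm:all}). For both algorithms of \cite{CTY} and for the Armijo rule, almost every starting point in an open set leads to uniquely solvable subproblems and to a continuum of limit points (Theorem \ref{thm:ae}).
\item For one objective, the Frank--Wolfe method with exact line search diverges on an explicit least squares problem in $\R^4$ (Theorem \ref{thm:ls}). A related problem in $\R^5$ has the same effect on the adaptive step size (Theorem \ref{thm:short}). Both results hold on an open set of starting points, whichever optimal vertex the subproblem returns.
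\item For every open-loop rule, including $t_k=2/(k+2)$ and $t_k=1/(k+1)$, there is a least squares problem over the unit simplex of $\R^5$ on which all subproblems have unique solutions and the iterates diverge (Theorem \ref{thm:open}).
\end{itemize}

To our knowledge, these are the first examples with semialgebraic convex data in which the divergence does not come from a deliberate choice among tied solutions. Section \ref{sec:pre} fixes the notation and recalls the step sizes. Section \ref{sec:two} treats two objectives, and Section \ref{sec:one} treats a single objective. Section \ref{sec:con} concludes the paper.

\section{Notations and Preliminaries}\label{sec:pre}

\subsection{Some notations and basic results}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, $e$ for the vector of ones, and $e_i$ for the $i$th unit vector. The relation $u\preceq v$ means that $u_i\le v_i$ for all $i$. The diameter of $\Omega$ is $D$.

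In Section \ref{sec:two} we use a planar vector field of the type familiar from the Hopf bifurcation. Let $\mathsf a=(1,1)$ and $\mathsf b=(10,-5)$. For $z\in\R^2$, define
\begin{equation}\label{field}
\Psi(z)=\tfrac12z_1^2+\tfrac14\|z\|^4,\qquad V(z)=\ip{\mathsf a}{z}\,\mathsf b-z-\nabla\Psi(z),
\end{equation}
\[
W(z)=5z_1^2+14z_1z_2+10z_2^2,\qquad \mathcal A=\{z:\tfrac1{60}\le W(z)\le60\}.
\]
The matrix of $W$ has determinant $1$ and trace $15$. Hence $\|z\|^2/15\le W(z)\le15\|z\|^2$, and $1/30\le\|z\|\le30$ on $\mathcal A$. The next lemma says that inexact Euler steps for $V$ stay in the annulus $\mathcal A$ and turn around the origin.

\begin{lemma}\label{lem:planar}
There is $\delta\in(0,1)$ with the following property. If $z\in\mathcal A$, $\|v-V(z)\|\le\delta$ and $t\in[0,\delta]$, then $z+tv\in\mathcal A$, and the clockwise angle from $z$ to $z+tv$ belongs to $[\delta t,t/\delta]$.
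\end{lemma}

\begin{proof}
Expanding \eqref{field} gives $V(z)=(1-\|z\|^2)z+\frac12(\partial_2W(z),-\partial_1W(z))$. Therefore
\[
\ip{\nabla W(z)}{V(z)}=2(1-\|z\|^2)W(z),\qquad \det(z,V(z))=-W(z).
\]
On $\mathcal A$, the first quantity is at least $1/60$ where $W\le1/30$, and at most $-60$ where $W\ge30$. Thus, for small $\delta$, the difference
\[
W(z+tv)-W(z)=t\big(\ip{\nabla W(z)}{v}+tW(v)\big)
\]
is nonnegative where $W\le1/30$, nonpositive where $W\ge30$, and at most $1/60$ in absolute value on all of $\mathcal A$. This proves that $z+tv\in\mathcal A$.

The tangent of the clockwise angle is $-t\det(z,v)/\ip{z}{z+tv}$. For all small $\delta$, both $-\det(z,v)$ and $\ip{z}{z+tv}$ lie between positive constants that do not depend on $\delta$. The second claim follows after decreasing $\delta$.
\end{proof}

\subsection{The gap function and the step sizes}

Under \ref{A1}, the gap function of \cite{AFP1,AFP2} is
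\begin{equation}\label{gap}
\theta(x)=\min_{u\in\Omega}\ \max_{1\le i\le m}\ \ip{\nabla h_i(x)}{u-x},\qquad x\in\Omega .
\end{equation}
It is continuous and nonpositive, and it vanishes exactly at the Pareto critical points. By convexity, these are the weakly Pareto optimal points. Let $s(x)$ denote a solution of the subproblem \eqref{gap}. The conditional gradient method is
\begin{equation}\label{iter}
x^{k+1}=x^k+t_kd^k,\qquad d^k=s(x^k)-x^k,\qquad t_k\in[0,1].
\end{equation}
It stops if $\theta(x^k)=0$, which never happens in our examples. We write $\theta_k=\theta(x^k)$ and consider the following rules.
\begin{enumerate}[label=(S\arabic*),leftmargin=2.7em]
\item\label{S1} \emph{Exact line search} ($m=1$). The step $t_k$ minimizes $h_1(x^k+td^k)$ over $[0,1]$.
\item\label{S2} \emph{H\"older step} \cite[Algorithm 1]{CTY}. Let $\nu\in(0,1]$, and let $M_\nu$ be a common $\nu$-H\"older constant of the gradients on $\Omega$. Such a constant exists for every $\nu$ under \ref{A1}. Set
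\[
t_k=\min\Big\{1,\Big(\frac{|\theta_k|}{M_\nu\|d^k\|^{1+\nu}}\Big)^{1/\nu}\Big\}.
\]
The case $\nu=1$ is known as the adaptive, closed-loop or short step size.
\item\label{S3} \emph{Parameter-free step} \cite[Algorithm 2]{CTY}. Given $L_{-1}>0$, set $t_k=\min\{1,|\theta_k|/(2L_k\|d^k\|^2)\}$, where $L_k$ is the first of the numbers $2^{\ell-1}L_{k-1}$, $\ell=0,1,\dots$, for which
\[
H(x^k+t_kd^k)\preceq H(x^k)+\big(-\tfrac12t_k|\theta_k|+\tfrac12L_kt_k^2\|d^k\|^2\big)e .
\]
\item\label{S4} \emph{Armijo step.} Given $\varsigma,\varrho\in(0,1)$, $t_k$ is the largest $t\in\{1,\varrho,\varrho^2,\dots\}$ such that $H(x^k+td^k)\preceq H(x^k)-\varsigma t|\theta_k|e$.
\item\label{S5} \emph{Open-loop step.} The sequence is prescribed, with $t_0\in(0,1]$, $t_k\in(0,1)$ for $k\ge1$, $t_k\to0$ and $\sum_kt_k=\infty$.
\end{enumerate}

The following facts are standard (compare \cite{AFP2,CTY}). We include the short proof.

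\begin{lemma}\label{lem:descent}
Suppose that {\rm\ref{A1}} holds and that one of {\rm\ref{S1}--\ref{S4}} is used. Then $H(x^{k+1})\preceq H(x^k)$ for all $k$, and $\theta_k\to0$.
\end{lemma}

\begin{proof}
Let $L$ be a common Lipschitz constant of the gradients, so that
\[
h_i(x^k+td^k)\le h_i(x^k)-t|\theta_k|+\tfrac L2t^2\|d^k\|^2 .
\]
It follows that $L_k\le\max\{L_{-1},2L\}$ in \ref{S3}, and that the test in \ref{S4} holds whenever $t\le2(1-\varsigma)|\theta_k|/(LD^2)$. Hence \ref{S2}--\ref{S4} satisfy $t_k\ge c_1\min\{1,|\theta_k|^\alpha\}$ for some $c_1,\alpha>0$. They also satisfy $h_i(x^k)-h_i(x^{k+1})\ge c_2t_k|\theta_k|$, with $c_2=\nu/(1+\nu)$, $1/4$ and $\varsigma$, respectively. Rule \ref{S1} gives at least the decrease of \ref{S2}. Since $h_1$ is bounded below on $\Omega$, we obtain $\theta_k\to0$.
\end{proof}

\section{A biobjective problem on which every descent step size fails}\label{sec:two}

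In this section, we construct a problem whose conditional gradient direction reproduces the field $V$ in two of its coordinates. We write
\[
x=(y,r,z,w)\in\R\times\R\times\R^2\times\R,
\]
and we denote the blocks of any other vector $u$ by $u_y,u_r,u_z,u_w$. For a large constant $A$, to be fixed below, the objectives are
\begin{equation}\label{twoobj}
h_1(x)=\tfrac12y^2+w,\qquad h_2(x)=\tfrac12\|z+Ay\,\mathsf a\|^2+r .
\end{equation}
The coordinate $w$ will be multiplied by $1-t_k$ at each step, as in the classical zigzagging examples \cite{CC,Wolfe}. This forces $\sum_kt_k=\infty$. Meanwhile, the linearization of $h_2$ acts in the subproblem as a cut that moves with $z$.

We now define the polytope. Let $\mathbb B=\{p\in\R^2:\|p\|\le31\}$ and
\[
B_\Psi(p,q)=\Psi(p)-\Psi(q)-\ip{\nabla\Psi(q)}{p-q}.
\]
Since $\Psi$ is strictly convex, the continuous function $B_\Psi$ is zero on the diagonal and positive elsewhere. By compactness, every sufficiently dense finite set $Z\subset\mathbb B$ satisfies
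\begin{equation}\label{net}
p\in\mathbb B,\quad q\in\operatorname*{arg\,min}_{q'\in Z}B_\Psi(p,q')\quad\Longrightarrow\quad\|\nabla\Psi(q)-\nabla\Psi(p)\|\le\delta/2,
\end{equation}
where $\delta$ is given by Lemma \ref{lem:planar}. Fix such a set $Z$ containing $(0,0)$ and $(\frac12,0)$. In the space of the variables $(y,r,z)$, define
\[
v_q=\big(0,\ \ip{\nabla\Psi(q)}{q}-\Psi(q),\ -\nabla\Psi(q)\big),\qquad q\in Z,
\]
\[
u_\sigma(\xi)=\big(\sigma-\xi/A,\ -\sigma A\xi,\ \xi\,\mathsf b\big),\qquad E_\sigma=\{u_\sigma(\xi):|\xi|\le50\},\qquad\sigma=\pm1 .
\]
Finally, let
\begin{equation}\label{omega}
T=\conv(E_1\cup E_{-1}),\qquad Q=\conv\{v_q:q\in Z\},\qquad \Omega=(T+Q)\times[0,1].
\end{equation}

Put $\epsilon_0=A^{-4}/2$. For $0<\epsilon\le\epsilon_0$, we work with the sets
\begin{align*}
\mathcal R&=\{x\in\Omega: z\in\mathcal A,\ h_1(x)\le\epsilon_0,\ |h_2(x)|\le2\},\\
U_\epsilon&=\{x\in\inte\Omega: z\in\inte\mathcal A,\ h_1(x)<\epsilon,\ |h_2(x)|<1\}.
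\end{align*}
The open set $U_\epsilon$ is nonempty. Indeed, $T$ contains $0$ and spans the $y$-axis, the $r$-axis and the direction $(0,0,\mathsf b)$. The set $Q$ contains $0$ and $(0,\frac{11}{64},(-\frac58,0))$. Hence $\Omega$ has nonempty interior, and its point $(0,\frac{11}{64},(-\frac58,0),0)$ satisfies $z\in\inte\mathcal A$, $h_1=0$ and $h_2=47/128$. All nearby interior points belong to $U_\epsilon$.

When the subproblem has several solutions, we use the following rule:
\begin{equation}\label{tie}
s(x)\text{ is any solution of \eqref{gap} whose first coordinate is largest.}
\end{equation}
The next lemma solves the subproblem on $\mathcal R$.

\begin{lemma}\label{lem:sub}
If $A$ is large enough, then for every $x\in\mathcal R$ the direction $d=s(x)-x$ given by \eqref{tie} satisfies
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\ip{\nabla h_1(x)}{d}=\ip{\nabla h_2(x)}{d}=\theta(x)=yd_y-w\le-w$ and $d_w=-w$;
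\item $\|d_z-V(z)\|\le\delta$;
\item $\frac12\le|d_y|\le2$, $\ \|d_z+Ad_y\mathsf a\|^2\ge A^2+d_y^2$ and $\|d\|\le A^2/20$.
\end{enumerate}
Moreover, there are a finite union $N$ of hyperplanes and finitely many maps $s_{\sigma,q}$, each smooth on a neighborhood of $\mathcal R$, with the following property. For $x\in\mathcal R\setminus N$, the subproblem has a unique solution, and this solution is one of the points $s_{\sigma,q}(x)$.
\end{lemma}

\begin{proof}
In this proof, the constants in $O(\cdot)$ do not depend on $A$ or $x$. Let $p=z+Ay\,\mathsf a$. Since $|y|\le A^{-2}$, we have $p=z+O(1/A)$. Hence $p\in\mathbb B$ and $|\ip{\mathsf a}{p}|<44$. Also $r=O(1)$, because $|h_2(x)|\le2$. Put $\ell_i(u)=\ip{\nabla h_i(x)}{u-x}$. Then
\[
\ell_1(u)=y(u_y-y)+u_w-w,\qquad \ell_2(u)=\varphi(u)-\|p\|^2-r,
\]
where $\varphi(u)=A\ip{\mathsf a}{p}u_y+u_r+\ip{p}{u_z}$. Substitution gives
\begin{equation}\label{phi}
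\varphi(u_{\pm1}(\xi))=\pm A(\ip{\mathsf a}{p}-\xi)+\xi\ip{\mathsf b-\mathsf a}{p},\qquad \varphi(v_q)=B_\Psi(p,q)-\Psi(p).
\end{equation}

Let $\sigma=1$ if $y\le0$ and $\sigma=-1$ if $y>0$. Define
\[
\mu=\frac1{A\,(A-\sigma\ip{\mathsf b-\mathsf a}{p})},\qquad \Lambda(u)=-\sigma u_y+\mu\varphi(u).
\]
For large $A$, $\mu$ is positive and $O(A^{-2})$. By \eqref{phi}, $\Lambda$ is constant on $E_\sigma$, with value $-1+O(1/A)$, while $\Lambda=1+O(1/A)$ on $E_{-\sigma}$. Thus the minimizers of $\Lambda$ over $T+Q$ form the set $E_\sigma+Q_p$, where $Q_p$ is the convex hull of the points $v_q$ for which $q$ minimizes $B_\Psi(p,\cdot)$ over $Z$.

Let $\mathcal F=(E_\sigma+Q_p)\times\{0\}$. For $u=(u_\sigma(\xi)+v,0)$ with $v\in Q_p$, we have
\begin{equation}\label{root}
\ell_2(u)-\ell_1(u)=\sigma A(\ip{\mathsf a}{p}-\xi)+O(1).
\end{equation}
This expression has opposite signs at $\xi=\pm50$. Hence there is $\bar u\in\mathcal F$ with $\ell_1(\bar u)=\ell_2(\bar u)$. Call this common value $\bar\theta$.

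Suppose that $u\in\Omega$ satisfies $\max\{\ell_1(u),\ell_2(u)\}\le\bar\theta$. Then
\begin{equation}\label{slack}
\sigma(\bar u_y-u_y)=\big(\Lambda(u)-\Lambda(\bar u)\big)+\mu\big(\bar\theta-\ell_2(u)\big),
\end{equation}
and both terms on the right are nonnegative. Therefore
\[
0\ge\ell_1(u)-\bar\theta=|y|\,\sigma(\bar u_y-u_y)+u_w\ge0 .
\]
It follows that $\theta(x)=\bar\theta$, and that $u=s(x)$ satisfies $\ell_1(u)=\bar\theta$ and $u_w=0$. If $y\ne0$, the same display gives $u_y=\bar u_y$. If $y=0$, then $\sigma=1$ and \eqref{tie} gives $u_y\ge\bar u_y$, so again $u_y=\bar u_y$. Both terms on the right of \eqref{slack} now vanish. Thus $s(x)\in\mathcal F$ and $\ell_2(s(x))=\bar\theta$.

Write $s(x)=(u_\sigma(\xi)+v,0)$ with $v\in Q_p$. By \eqref{root}, $\xi=\ip{\mathsf a}{z}+O(1/A)$. By \eqref{net}, $\|v_z+\nabla\Psi(p)\|\le\delta/2$. Since $d_z=\xi\mathsf b+v_z-z$, we obtain
\[
\|d_z-V(z)\|\le\delta/2+O(1/A),\qquad d_y=\sigma+O(1/A),\qquad d_r=O(A).
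\]
In particular, $yd_y\le0$ and $\|d_z+Ad_y\mathsf a\|^2=2A^2+O(A)$. Items (i)--(iii) follow for large $A$.

Finally, let $N$ be the union of $\{y=0\}$ and the sets $\{x:B_\Psi(p,q)=B_\Psi(p,q')\}$ for distinct $q,q'\in Z$. These sets are hyperplanes, because $\nabla\Psi$ is injective. If $x\notin N$, then the preceding argument applies to every solution of the subproblem, and $Q_p$ is a single point $v_q$. The left side of \eqref{root} is affine in $\xi$, with nonzero slope $-\sigma A+\ip{\mathsf b-\mathsf a}{p}+y/A$. Its unique root defines a rational map $s_{\sigma,q}$ that has no pole in $\mathcal R$.
\end{proof}

We fix an integer $A\ge1/\delta$ for which Lemma \ref{lem:sub} holds. The step sizes in the next theorem may be chosen with full knowledge of the problem, and they need not decrease the objectives at every step.

\begin{theorem}\label{thm:all}
Consider the problem given by \eqref{twoobj} and \eqref{omega}. Let $\{x^k\}$ be generated by \eqref{iter} and \eqref{tie} from $x^0\in U_\epsilon$, with arbitrary step sizes such that $H(x^k)\preceq H(x^0)$ for all $k$. Then $x^k\in\mathcal R$ and $t_k\le\sqrt{2\epsilon}/A$ for all $k$, and one of the following holds:
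\begin{enumerate}[label=\textup{(\roman*)}]
\item $\sum_kt_k<\infty$ and $\sup_k\theta(x^k)<0$;
\item $\sum_kt_k=\infty$, and every ray from the origin of $\R^2$ contains a nonzero limit point of $\{z^k\}$.
\end{enumerate}
In neither case does $\{x^k\}$ converge to a Pareto critical point.
\end{theorem}

\begin{proof}
Assume that $x^0,\dots,x^k\in\mathcal R$, and put $\Delta=h_2-h_1$. By Lemma \ref{lem:sub}(i), the derivative of $\Delta$ at $x^j$ in the direction $d^j$ is zero for $j\le k$. Hence Lemma \ref{lem:sub}(iii) gives
\[
\Delta(x^{j+1})-\Delta(x^j)=\tfrac12t_j^2\big(\|d^j_z+Ad^j_y\mathsf a\|^2-(d^j_y)^2\big)\ge\tfrac12A^2t_j^2 .
\]
Since $h_2(x^{k+1})\le h_2(x^0)$ and $h_1\ge0$ on $\Omega$, summation yields
\begin{equation}\label{squares}
\tfrac12A^2\sum_{j=0}^kt_j^2\le\Delta(x^{k+1})-\Delta(x^0)\le h_1(x^0)<\epsilon .
\end{equation}
Thus $t_k\le\sqrt{2\epsilon}/A\le\delta$. Lemmas \ref{lem:planar} and \ref{lem:sub}(ii) give $z^{k+1}\in\mathcal A$. Moreover, $h_1(x^{k+1})<\epsilon$ and
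\[
1>h_2(x^{k+1})\ge\Delta(x^{k+1})\ge\Delta(x^0)>-2 .
\]
Hence $x^{k+1}\in\mathcal R$, and the first assertion follows by induction.

\emph{Case 1.} Let $\sum_kt_k<\infty$. Since $w^0>0$ and $t_k\le\delta<1$, the numbers $w^k=w^0\prod_{j<k}(1-t_j)$ are bounded away from zero. Item (i) follows from $\theta(x^k)\le-w^k$. By the continuity of $\theta$, no limit point is Pareto critical.

\emph{Case 2.} Let $\sum_kt_k=\infty$. By Lemma \ref{lem:planar}, the total angle through which $z^k$ turns tends to infinity. Its increments tend to zero, because $t_k\to0$ by \eqref{squares}. Since $\mathcal A$ is compact and does not contain the origin, item (ii) follows.
\end{proof}

For the rules \ref{S2}--\ref{S4}, the treatment of ties plays no role.

\begin{theorem}\label{thm:ae}
Consider the same problem, and fix one of the rules {\rm\ref{S2}--\ref{S4}} with any admissible parameters. Then there is $\epsilon>0$ such that, for Lebesgue almost every $x^0\in U_\epsilon$, every subproblem has a unique solution, $\theta(x^k)\to0$, and $\{x^k\}$ has a continuum of limit points.
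\end{theorem}

\begin{proof}
If no iterate belongs to $N$, then Lemma \ref{lem:sub} and the induction in Theorem \ref{thm:all} show that all subproblems have unique solutions. Lemma \ref{lem:descent} excludes case (i) of that theorem, so case (ii) holds. It remains to show that the starting points from which an iterate reaches $N$ form a null set.

Suppose that $x^0,\dots,x^k\notin N$. Then $x^k\in\mathcal R$, $\theta_k<0$ and $t_k\le\sqrt{2\epsilon}/A<1$. Therefore $x^{k+1}=\Phi(x^k)$ for a map of the form
\[
\Phi(x)=x+t(x)d(x),\qquad d(x)=s_{\sigma,q}(x)-x,\qquad t(x)=c\,\vartheta(x)^{\alpha}\|d(x)\|^{-\beta},
\]
where $\vartheta(x)=w-yd_y(x)$, so that $\vartheta(x^k)=|\theta_k|$. Here $(\alpha,\beta)$ equals $(1/\nu,1+1/\nu)$ for \ref{S2}, $(1,2)$ for \ref{S3}, and $(0,0)$ for \ref{S4}. The constant $c$ is $M_\nu^{-1/\nu}$ for \ref{S2}, and it belongs to a fixed countable set for the other two rules. Hence only countably many maps $\Phi$ occur.

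We claim that the Jacobian $J\Phi(x^k)$ is invertible if $\epsilon$ is small. Let $K$ bound the norms of the Jacobians of the finitely many maps $d$ on the compact set $\mathcal R$. Since $|y^k|\le\sqrt{2\epsilon}$, we have $\|\nabla\vartheta(x^k)\|\le3+K\sqrt{2\epsilon}\le4$ for small $\epsilon$. Differentiation gives
\[
\|J\Phi(x^k)-I\|\le(1+\beta)Kt_k+4\alpha\|d^k\|\,\frac{t_k}{|\theta_k|}.
\]
The first term tends to zero with $\epsilon$. The inequality $h_2(x^{k+1})\le h_2(x^k)$ and Lemma \ref{lem:sub} imply $t_k\le2|\theta_k|/A^2$. So the second term is at most $2/5$ if $\alpha\le1$. If $\alpha>1$, then the rule is \ref{S2}, and
\[
t_k/|\theta_k|\le2^\beta c\,|\theta_k|^{\alpha-1}\le2^\beta c\,(2\sqrt{2\epsilon}+\epsilon)^{\alpha-1},
\]
which also tends to zero with $\epsilon$. This proves the claim.

Restrict each $\Phi$ to the open set on which it is smooth and has an invertible Jacobian. Preimages of null sets under such a map are null. A starting point from which an iterate reaches $N$ lies in $N$ or in the preimage of $N$ under one of countably many finite compositions of these maps. The proof is complete.
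\end{proof}

\begin{remark}\normalfont
All data can be taken rational, and repeating an objective gives an example for every $m\ge2$. Under \ref{S2}--\ref{S4}, all limit points are weakly Pareto optimal and have the same value of $H$. If every $h_i$ were strictly convex, the midpoint of two limit points would improve all objectives, so the sequence would converge. In our example the midpoint improves only $h_2$. Thus the limit points are weakly Pareto optimal but not Pareto optimal. In the next section, all limit points are minimizers.
\end{remark}

\section{Least squares problems with a single objective}\label{sec:one}

The gradient of a convex quadratic function does not change along its set of minimizers. For $m=1$, the subproblem therefore cannot detect motion along that set, and a different mechanism is needed. We make the method pass through long phases in which it uses different pairs of vertices. Phases of geometrically growing length also appear in Shapley's example for fictitious play \cite{Shapley}. In this section we write $h=h_1$, and we assume, as usual, that $s(x)$ is a vertex of $\Omega$. Ties between vertices may be broken in any way.

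\subsection{A polytope with ten vertices}

Let $R$ be the rotation of $\R^2$ by $240^\circ$, and let
\[
a=(1,0),\qquad b=\Big(-\frac34,0\Big),\qquad c=\Big(-\frac23,-\frac{\sqrt3}3\Big),\qquad \rho=\frac{\sqrt3}{12}.
\]
Let $\mathcal V$ consist of the nine vectors $R^ja,R^jb,R^jc$, $j=0,1,2$. To each $v\in\mathcal V$ we attach a label $\zeta_v\in\R^l$, to be chosen later. For $x=(y,w,z)\in\R^2\times\R\times\R^l$, we consider
\begin{equation}\label{ls}
h(x)=\tfrac12\|y\|^2+\tfrac12(1+w)^2,\qquad \Omega=\conv\big(\{(0,1,0)\}\cup\{(v,0,\zeta_v):v\in\mathcal V\}\big).
\end{equation}
The minimizers are the points of $\Omega$ with $y=0$ and $w=0$. In the analysis of \eqref{ls}, all constants in $O(\cdot)$ are absolute.

For $w>0$, put $\eta=y/w$. The linear function $\ip{\nabla h(x)}{\cdot}$ equals $w\ip{\eta}{v}$ at $(v,0,\zeta_v)$ and $1+w$ at $(0,1,0)$. The vectors in $\mathcal V$ sum to zero, so the subproblem selects some $v\in\mathcal V$ that minimizes $\ip{\eta}{v}$, and $\ip{\eta}{v}\le0$. We call the resulting step a \emph{$v$-step}. If its size is $t<1$, the new values are
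\begin{equation}\label{hom}
w^+=(1-t)w,\qquad \eta^+=\eta+\tau v,\qquad \frac1{w^+}=\frac1w+\tau,\qquad\text{where }\tau=\frac t{w^+}.
\end{equation}
The \emph{excess} of the step is $\varepsilon=\ip{\eta^+}{v}-1$.

Put $\omega=0$ for exact line search, and $\omega=\|\zeta_v-z\|^2$ for \ref{S2} with $\nu=1$ and the exact Lipschitz constant $M_1=1$. If $\|\eta\|\le2$ and $w$ is small, both rules give
\[
t=\frac{w(1-\ip{\eta}{v})+w^2(1+\|\eta\|^2)}{\|v-y\|^2+w^2+\omega}=O(w).
\]
Consequently,
\begin{equation}\label{excess}
\tau=\frac{1-\ip{\eta}{v}}{\|v\|^2+\omega}+O(w),\qquad \varepsilon=-\frac{1-\ip{\eta}{v}}{\|v\|^2+\omega}\,\omega+O(w).
\end{equation}
If also $\omega\le1$, then $\tau\ge1/3$. By \eqref{hom}, $w$ tends to zero along any infinite run of such steps.

Let $\delta_0>0$ be a small absolute constant. We say that \emph{phase $j$ starts at $x$ with threshold $r$} if
\begin{equation}\label{start}
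\eta=R^j\big(\xi,\rho(1+r)\big),\qquad|\xi-\tfrac54|<\delta_0,\qquad|r|<\delta_0 .
\end{equation}
The following lemma describes a phase. The threshold is stored in a coordinate of $\eta$ that remains unchanged until the last step.

\begin{lemma}\label{lem:phase}
Let $\delta_0$ be small enough, and suppose that phase $j$ starts with threshold $r$. As long as the step sizes are less than $1$ and the excesses are at most $\delta_0$ in absolute value, we have $\|\eta\|\le2$, and the following statements hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The first step is an $R^jb$-step, and every $R^jb$-step is followed by an $R^ja$-step.
\item An $R^ja$-step with excess $\varepsilon$ is followed by an $R^jb$-step if $\varepsilon>r$, by an $R^jc$-step if $\varepsilon<r$, and by one of these two if $\varepsilon=r$. An $R^jc$-step ends the phase.
\item If the last $R^ja$-step has excess $\varepsilon$ and the $R^jc$-step has excess $\varepsilon'$, then the phase ends at $\eta=R^{j+1}(\xi',\rho(1+r'))$, where
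\begin{equation}\label{update}
r'=\frac{30\varepsilon-5r-18\varepsilon'}7,\qquad \xi'=\frac54+O(|\varepsilon|+|\varepsilon'|+|r|).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Since $R\mathcal V=\mathcal V$, we may take $j=0$. By the table in Appendix A, the set of minimizers of $\ip{(\xi,\rho)}{\cdot}$ over $\mathcal V$ is $\{b\}$ for $\xi=5/4$, $\{a\}$ for $\xi=-4/3$, and $\{b,c\}$ for $\xi=1$. No other minimizers appear in small neighborhoods of these three points.

Steps toward $a$ or $b$ do not change the second coordinate of $\eta$. By the definition of the excess, the first coordinate is $-\frac43(1+\varepsilon)$ after a $b$-step and $1+\varepsilon$ after an $a$-step. In the latter case,
\[
\ip{\eta}{c-b}=\tfrac1{12}(1+\varepsilon)-\tfrac1{12}(1+r)=\tfrac1{12}(\varepsilon-r).
\]
This proves (i) and (ii).

For (iii), $\|c\|^2=7/9$ and the equation $\ip{\eta+\tau c}{c}=1+\varepsilon'$ give
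\[
\tau=\tfrac94+\tfrac97\big(\varepsilon'+\tfrac23\varepsilon+\tfrac1{12}r\big).
\]
We have $Re_1=(-\frac12,-\frac{\sqrt3}2)$ and $Re_2=(6\rho,-\frac12)$, so $\ip{c}{Re_1}=5/6$ and $\ip{c}{Re_2}=-2\rho$. The coordinates of $\eta+\tau c$ in this basis yield
\[
\xi'=-\tfrac12(1+\varepsilon)-\tfrac18(1+r)+\tfrac56\tau,\qquad 1+r'=6(1+\varepsilon)-\tfrac12(1+r)-2\tau .
\]
Substituting $\tau$ gives \eqref{update}.
\end{proof}

\begin{remark}\label{rem:start}\normalfont
Starting points of the form \eqref{start} exist. Suppose that $(0,0,\bar z)\in\Omega$ and $\|\eta\|\le2$. The triangle $\conv\{a,Ra,R^2a\}$ contains the disc of radius $1/2$ about the origin, so $\Omega$ contains a point $(\eta/4,0,\zeta)$. For $0<w<1/5$, combine $(0,1,0)$, $(\eta/4,0,\zeta)$ and $(0,0,\bar z)$ with weights $w$, $4w$ and $1-5w$. This gives a point $(w\eta,w,z)\in\Omega$, and $z\to\bar z$ as $w\to0$, uniformly in $\eta$.
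\end{remark}

\subsection{Exact line search}

\begin{theorem}\label{thm:ls}
In \eqref{ls}, let $l=1$, let $\zeta_a=\zeta_b=\zeta_c=1$, and let the other six labels be zero. There is a nonempty relatively open subset of $\Omega\subset\R^4$ from which the conditional gradient method with exact line search satisfies
\[
\liminf_{k\to\infty}z^k\le\tfrac13\qquad\text{and}\qquad\limsup_{k\to\infty}z^k\ge\tfrac23 .
\]
\end{theorem}

\begin{proof}
After an exact line search with $0<t<1$, we have $\ip{\nabla h(x^+)}{s(x)-x^+}=0$. Dividing by $w^+$ gives
\begin{equation}\label{exact}
\varepsilon=w^+(1+\|\eta^+\|^2).
\end{equation}
Let $w_j$ and $r_j$ be the values of $w$ and of the threshold at the start of phase $j$. For a small absolute constant $\bar w$, we show that the conditions \eqref{start} and
\begin{equation}\label{inv1}
0<w_j<\bar w,\qquad \tfrac12<r_j/w_j<\tfrac35
\end{equation}
pass from each phase to the next. For $j=0$ they define a relatively open subset of $\Omega$, which is nonempty by Remark \ref{rem:start}.

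Assume \eqref{start} and \eqref{inv1}. By \eqref{excess}, all excesses are $O(w_j)$, so Lemma \ref{lem:phase} applies. Since $\rho^2=1/48$, formula \eqref{exact} shows that an $R^ja$-step ending at the value $w$ has excess
\begin{equation}\label{aexcess}
\varepsilon=\tfrac{97}{48}\,w+O(w_j^2).
\end{equation}
Each step changes $w$ by $O(w_j^2)$. Hence the first $R^ja$-step has $\varepsilon>r_j$, and the excesses of consecutive $R^ja$-steps differ by $O(w_j^2)$.

If the phase never ended, then $w\to0$ and \eqref{exact} would give $\varepsilon<r_j$ eventually, contrary to Lemma \ref{lem:phase}(ii). So the phase ends. Its last $R^ja$-step has $\varepsilon\le r_j$, while the preceding one has excess at least $r_j$. Therefore the last excess and the threshold satisfy
\[
\varepsilon=\tfrac{97}{48}\,w_{j+1}+O(w_j^2),\qquad r_j=\tfrac{97}{48}\,w_{j+1}+O(w_j^2).
\]
By \eqref{inv1}, the ratio $\lambda_j=w_{j+1}/w_j$ lies in $(\frac15,\frac13)$ if $\bar w$ is small.

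After the $R^jc$-step, $1+\|\eta\|^2=1+\frac{25}{16}+\frac1{48}+O(w_j)$. Thus $\varepsilon'=\frac{124}{48}w_{j+1}+O(w_j^2)$, and \eqref{update} gives
\[
r_{j+1}=\frac{25\cdot97-18\cdot124}{7\cdot48}\,w_{j+1}+O(w_j^2)=\frac{193}{336}\,w_{j+1}+O(w_{j+1}^2).
\]
Since $\frac12<\frac{193}{336}<\frac35$ and $\xi'=\frac54+O(w_j)$, conditions \eqref{start} and \eqref{inv1} hold for phase $j+1$.

All vertices used in phase $j$ have the same label $\zeta$. This label is $1$ if $3$ divides $j$, and $0$ otherwise. Each step multiplies both $w$ and $z-\zeta$ by $1-t$. The whole phase therefore multiplies $z-\zeta$ by $\lambda_j<1/3$. Since $z\in[0,1]$, the phase ends with $z>2/3$ in the first case and with $z<1/3$ in the second.
\end{proof}

\begin{remark}\normalfont
Let $P$ be the $3\times10$ matrix with columns $(v,1)$, $v\in\mathcal V$, and $(0,0,2)$. The method applied to $\frac12\|P\lambda\|^2$ over the unit simplex performs the same steps, and $z$ is a sum of three coordinates of $\lambda$. Hence the convex weights produced by Gilbert's minimum norm algorithm \cite{Gilbert} may diverge for a polytope in $\R^3$.
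\end{remark}

\subsection{The adaptive step size}

For the adaptive step size, the excess depends on $z$ through $\omega$. We choose the labels so that each phase ends when $z$ reaches a prescribed position. Let $l=2$, let $\gamma>0$ be small, and put $\kappa=350/243$. With indices taken modulo $3$, define
\[
(\sigma_0,\sigma_1,\sigma_2)=(1,-1,-1),\qquad(\chi_0,\chi_1,\chi_2)=(1,0,-1),\qquad\bar\zeta_j=2\gamma^2(\sigma_j,0),
\]
\begin{equation}\label{labels}
\zeta_{R^ja}=\gamma(-\sigma_j,2),\qquad\zeta_{R^jb}=\tfrac14\big(7\bar\zeta_j-3\zeta_{R^ja}\big),\qquad\zeta_{R^jc}=\gamma(-\kappa\sigma_j,\pi_j).
\end{equation}
Here $\pi_j>0$ is determined by
\begin{equation}\label{pi}
\tfrac{81}{14}(\kappa^2+\pi_j^2)=30-\tfrac{14}3\gamma\,\sigma_{j+1}\chi_{j+1}.
\end{equation}
This equation is solvable for small $\gamma$, because $\frac{81}{14}\kappa^2<13$.

\begin{theorem}\label{thm:short}
Consider \eqref{ls} with the labels \eqref{labels}, where $\gamma>0$ is small enough. There is a nonempty relatively open subset of $\Omega\subset\R^5$ from which the iterates generated by {\rm\ref{S2}} with $\nu=1$ and $M_1=1$ do not converge.
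\end{theorem}

\begin{proof}
Write $z=(\gamma^2\chi,z_2)$, and put $\bar r_j=-\frac73(5\gamma^2+2\gamma^3\sigma_j\chi_j)$. We show by induction that phase $j$ starts at a point satisfying \eqref{start} and
\begin{equation}\label{inv2}
0<w_j<\gamma^4,\qquad|r_j-\bar r_j|<\frac{\gamma^3}{10},\qquad|\chi-\chi_{j-1}|<\frac1{10},\qquad|z_2|<\gamma^3 .
\end{equation}
The third inequality then proves the theorem. For $j=0$, these conditions define a relatively open set. Since $3a+4b=0$, the points $(0,0,\bar\zeta_j)$ belong to $\Omega$. Hence Remark \ref{rem:start} applies with $\bar z=(-\gamma^2,0)$, and the set is nonempty.

Assume \eqref{start} and \eqref{inv2}. All labels are $O(\gamma)$, so all excesses are $O(\gamma^2)$ by \eqref{excess}, and Lemma \ref{lem:phase} applies. The linear map
\[
x\mapsto z-\ip{y}{R^ja}\,(\zeta_{R^ja}-\bar\zeta_j)
\]
takes the value $\bar\zeta_j$ at the vertices belonging to $R^ja$ and to $R^jb$. At the iterates it differs from $z$ by $O(\gamma w_j)=O(\gamma^5)$. Also, a single step changes $z$ by $O(\gamma^5)$. Let $z^{(j)}$ be the value of $z$ at the start of the phase. Then, throughout the phase and at its end,
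\begin{equation}\label{drift}
z=\lambda z^{(j)}+(1-\lambda)\bar\zeta_j+O(\gamma^5),\qquad\lambda=w/w_j .
\end{equation}
In particular, $\chi=O(1)$ and $z_2=O(\gamma^3)$.

The quotient $(1-\ip{\eta}{v})/\|v\|^2$ equals $\frac73+O(\gamma^2)$ for an $R^ja$-step and $\frac94+O(\gamma^2)$ for an $R^jc$-step. By \eqref{excess} and \eqref{labels}, the excesses of these steps are, respectively,
\begin{align}
\varepsilon&=-\tfrac73\big(5\gamma^2+2\gamma^3\sigma_j\chi\big)+O(\gamma^4)=\bar r_j-\tfrac{14}3\gamma^3\sigma_j(\chi-\chi_j)+O(\gamma^4),\label{ea}\\
\varepsilon'&=-\tfrac94\big(\gamma^2(\kappa^2+\pi_j^2)+2\kappa\gamma^3\sigma_j\chi\big)+O(\gamma^4).\label{ec}
\end{align}
Since $\sigma_j(\chi_{j-1}-\chi_j)\le-1$, the first $R^ja$-step has $\varepsilon>r_j$. If the phase never ended, then $\lambda\to0$, and \eqref{drift} would eventually give $\chi=2\sigma_j+O(\gamma^3)$. As $\sigma_j(2\sigma_j-\chi_j)\ge1$, this would imply $\varepsilon<r_j$, contrary to Lemma \ref{lem:phase}(ii). So the phase ends.

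By \eqref{ea}, the excesses of consecutive $R^ja$-steps differ by $O(\gamma^4)$. Hence the last one satisfies $\varepsilon=r_j+O(\gamma^4)$. Together with \eqref{inv2} and \eqref{ea}, this shows that the phase ends with
\[
|\chi-\chi_j|\le\tfrac3{140}+O(\gamma)<\tfrac1{10}.
\]
Thus $\chi$ has moved by at least $4/5$, while its initial distance from $2\sigma_j$ was at most $31/10$. By \eqref{drift}, the final value of $\lambda$ is at most $3/4$. Therefore $|z_2|\le\frac34\gamma^3+O(\gamma^5)<\gamma^3$.

Finally, \eqref{update} gives $r_{j+1}=\frac{25}7\varepsilon-\frac{18}7\varepsilon'+O(\gamma^4)$. We substitute \eqref{ea} and \eqref{ec}. The terms containing $\chi$ cancel up to $O(\gamma^4)$, because $\frac{81}{14}\kappa=\frac{25}3$. By \eqref{pi},
\[
r_{j+1}=\gamma^2\Big(-\tfrac{125}3+\tfrac{81}{14}(\kappa^2+\pi_j^2)\Big)+O(\gamma^4)=\bar r_{j+1}+O(\gamma^4).
\]
Since $\xi'=\frac54+O(\gamma^2)$, conditions \eqref{start} and \eqref{inv2} hold for phase $j+1$.
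\end{proof}

\subsection{Open-loop step sizes}

For prescribed step sizes, we use two residuals that compete for the steps. While one of them is very close to zero, the method works only on the other. A nested choice of two parameters makes them exchange roles infinitely often. This use of very close approximations is in the spirit of Veech's construction of dynamics whose time averages do not converge \cite{Veech}.

Let $\Omega=\conv\{e_1,\dots,e_5\}\subset\R^5$. For $\alpha_1,\alpha_2\in(1,2)$ and $\gamma\in[0,1)$, define
\begin{equation}\label{ol}
\begin{gathered}
h(x)=\tfrac12y_1(x)^2+\tfrac12y_2(x)^2+\tfrac12(1+x_5)^2,\\
y_1(x)=x_1-\alpha_1x_2+3x_5,\qquad y_2(x)=x_3-\alpha_2x_4+\gamma x_5 .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:open}
For every sequence $\{t_k\}$ as in {\rm\ref{S5}}, there are parameters $\alpha_1,\alpha_2,\gamma$ such that the method applied to \eqref{ol} from $x^0=e_2$ has the following properties. Every subproblem has a unique solution, and each of the inequalities $x_1^k+x_2^k>2/3$ and $x_3^k+x_4^k>2/3$ holds for infinitely many $k$.
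\end{theorem}

\begin{proof}
The subproblem selects a smallest coordinate of
\[
\nabla h(x)=\big(y_1,\ -\alpha_1y_1,\ y_2,\ -\alpha_2y_2,\ 3y_1+\gamma y_2+1+x_5\big).
\]
At $x^0$ its unique solution is $e_5$, so $x^k_5>0$ for all $k\ge1$. The minimum of $h$ is $1/2$. Convexity and smoothness give
\[
h(x^{k+1})-\tfrac12\le(1-t_k)\big(h(x^k)-\tfrac12\big)+Ct_k^2,
\]
with $C$ independent of the parameters. By \ref{S5}, $h(x^k)\to1/2$ uniformly in the parameters. Hence $y_1(x^k)$ and $y_2(x^k)$ tend to zero uniformly. Fix $k_0\ge1$ such that the fifth coordinate of $\nabla h(x^k)$ is positive for all $k\ge k_0$ and all parameters.

Call a parameter triple \emph{$k$-regular} if the subproblems at $x^0,\dots,x^{k-1}$ have unique solutions. Since the step sizes are prescribed, all nearby triples are then $k$-regular and produce the same points $x^0,\dots,x^k$.

\emph{Claim.} Let $\{i,j\}=\{1,2\}$, and assume that $\gamma>0$ if $j=2$. Suppose that a triple is $k$-regular, with $k\ge k_0$ and $y_i(x^k)=0$. Then an arbitrarily small change of $\alpha_j$ gives a $k'$-regular triple, for some $k'>k$, such that
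\[
y_j(x^{k'})=0\qquad\text{and}\qquad x^{k'}_{2j-1}+x^{k'}_{2j}>2/3 .
\]

To prove the claim, let $\alpha_j$ vary in a small open interval $I$ on which the triple is $k$-regular and $x^0,\dots,x^k$ are constant. Then $y_i(x^k)=0$ throughout $I$. From time $k$ on, as long as $y_j\neq0$, the subproblem has a unique solution. This solution is $e_{2j-1}$ or $e_{2j}$, according to the sign of $y_j$, and $y_i$ remains zero.

For a fixed $x\in\Omega$ with $x_5>0$, $y_j(x)$ vanishes for at most one value of $\alpha_j$. Choose $k_1>k$ such that $\prod_{\ell=k}^{k_1-1}(1-t_\ell)<1/3$. After passing finitely many times to an open subinterval of $I$, we may assume that $y_j(x^\ell)$ has no zero in $I$ for $k\le\ell<k_1$.

If this were true for all $\ell\ge k$, the whole sequence $\{x^\ell\}$ would be independent of $\alpha_j\in I$. We would have $x^\ell_{2j-1}+x^\ell_{2j}\to1$ and $x_5^\ell\to0$. But then $x^\ell_{2j-1}-\alpha_jx^\ell_{2j}\to0$ for every $\alpha_j\in I$, which is impossible. So there is a first index $k'\ge k_1$ for which $y_j(x^{k'})$ has a zero in $I$. Taking $\alpha_j$ to be this zero proves the claim.

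To begin the construction, take $\gamma=0$ and $\alpha_2=3/2$. For a fixed $x\in\Omega$ with $x_5>0$, the first, second and fifth coordinates of $\nabla h(x)$ are polynomials in $\alpha_1$ with distinct values at $\alpha_1=0$. They are therefore distinct for all but finitely many $\alpha_1$. In that case $y_1\ne0$, so the smallest of them is negative. Only finitely many points can occur in the first $k_0$ steps. Hence we can choose $\alpha_1\in(1,2)$ so that the triple is $k_0$-regular and only $e_1,e_2,e_5$ are selected in these steps. Then $y_2(x^{k_0})=0$.

Apply the claim with $j=1$. Then replace $\gamma$ by a small positive number, which preserves both $k'$-regularity and the equation $y_1(x^{k'})=0$. Keep this $\gamma$ fixed, and apply the claim alternately with $j=2$ and $j=1$. After each application, choose a closed disc in $(1,2)^2$, centered at the current $(\alpha_1,\alpha_2)$, on which the triple is $k'$-regular and $x^0,\dots,x^{k'}$ are constant. Since the changes are arbitrarily small, the discs can be chosen nested. Any point of their intersection has the required properties.
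\end{proof}

\section{Conclusions}\label{sec:con}

We have shown that convex quadratic objectives and polyhedral constraints do not guarantee the convergence of conditional gradient iterates. With one objective, the iterates may diverge under exact line search, the adaptive step size and every open-loop rule. With two objectives, the min--max subproblem itself can generate a rotation that no descent step size removes. Thus the criticality of limit points proved in \cite{AFP1,AFP2,CTY} cannot be strengthened to convergence of the whole sequence by assuming convex semialgebraic data. We have not determined the smallest dimensions in which these phenomena occur. We also leave open whether a single quadratic objective suffices for the rules \ref{S3} and \ref{S4}, or for \ref{S2} with $\nu<1$.

\section*{Appendix A}

The table lists the vectors of $\mathcal V$ and the numbers $288\ip{(\xi,\rho)}{v}$ used in Lemma \ref{lem:phase}. The smallest entries of each column are in bold.

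\begin{center}
\begin{tabular}{llrrr}
\toprule
$v$ & coordinates & $\xi=5/4$ & $\xi=-4/3$ & $\xi=1$\\
\midrule
$a$ & $(1,\ 0)$ & $360$ & $\mathbf{-384}$ & $288$\\
$Ra$ & $(-1/2,\ -\sqrt3/2)$ & $-216$ & $156$ & $-180$\\
$R^2a$ & $(-1/2,\ \sqrt3/2)$ & $-144$ & $228$ & $-108$\\
$b$ & $(-3/4,\ 0)$ & $\mathbf{-270}$ & $288$ & $\mathbf{-216}$\\
$Rb$ & $(3/8,\ 3\sqrt3/8)$ & $162$ & $-117$ & $135$\\
$R^2b$ & $(3/8,\ -3\sqrt3/8)$ & $108$ & $-171$ & $81$\\
$c$ & $(-2/3,\ -\sqrt3/3)$ & $-264$ & $232$ & $\mathbf{-216}$\\
$Rc$ & $(-1/6,\ \sqrt3/2)$ & $-24$ & $100$ & $-12$\\
$R^2c$ & $(5/6,\ -\sqrt3/6)$ & $288$ & $-332$ & $228$\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
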